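\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}

\title{Exact asymptotic conversion of isotropic states\\ into noisier isotropic states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal rate of error-free LOCC conversion between bipartite pure states is a minimum of ratios of R\'enyi entropies \cite{Jensen}. We determine this rate for a family in which both the source and the target are mixed. Isotropic states of local dimension $d$ and fidelity $F$ convert exactly into isotropic states of the same dimension and fidelity $F'$, where $1/d<F'\le F$, at the optimal rate $\log(dF)/\log(dF')$ (Theorem \ref{thm:main}). The protocol uses only local operations and shared randomness, and no non-entangling map achieves a higher rate. Consequently, the exact LOCC rate from any two-qubit state to an entangled isotropic state is the ratio of their max-relative entropies of entanglement, whenever this ratio is at least $1$. For a pure entangled two-qubit source and an entangled two-qubit isotropic target we find the rate in all cases.
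\end{abstract}

\section{Introduction}

Let $\sigma$ and $\rho$ be bipartite states, and let $R(\sigma,\rho)$ be the supremum of those $r$ for which $\sigma^{\otimes n}$ can be turned into $\rho^{\otimes\lfloor nr\rfloor}$ by LOCC, with certainty and without error, for all large $n$. For pure states $\psi_P,\psi_Q$ with Schmidt distributions $P,Q$, where $\psi_Q$ is entangled, Nielsen's theorem \cite{Nielsen} makes this a question about majorization, and Jensen \cite{Jensen} proved that
\begin{equation}\label{eq:jensen}
R(\psi_P,\psi_Q)=\min_{\alpha\in[0,\infty]}\frac{H_\alpha(P)}{H_\alpha(Q)} .
\end{equation}
We are interested in what replaces this formula when the states are noisy. Majorization then no longer describes LOCC. Nor can one pass through maximally entangled states, since no number of copies of a state of full rank yields a single perfect Bell pair.

The standard model of noisy entanglement is the isotropic state $\rho_x$ on $\C^d\otimes\C^d$, whose fidelity with the maximally entangled state is $x/d$. It is entangled exactly when $x>1$, and for $d=2$ it is the Werner state up to a local unitary. Our main result, Theorem \ref{thm:main}, is that
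\begin{equation}\label{eq:main}
R(\rho_a,\rho_b)=\frac{\log a}{\log b}\qquad\text{for } 1<b\le a\le d .
\end{equation}
More precisely, $n$ copies of $\rho_b$ cost $n\log b/\log a+O(\log n)$ copies of $\rho_a$. This holds for every class of operations between local operations with shared randomness and non-entangling maps. For example, two-qubit Werner states of fidelity $0.9$ yield exact, independent Werner states of fidelity $0.6$ at the optimal rate $3.22\ldots$, with no communication. We do not determine the rate in the purifying direction $b>a$.

Section \ref{sec:other} treats other sources. If $\sigma$ is any two-qubit state, or any maximally correlated state of local dimension at most $d$, then \eqref{eq:main} holds with $\log a$ replaced by the max-relative entropy of entanglement of $\sigma$, provided that this is at least $\log b$. For a pure entangled two-qubit source and an entangled two-qubit isotropic target we obtain a complete analogue of \eqref{eq:jensen}, in which only the orders $1/2$ and $\infty$ occur.

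The proof rests on Proposition \ref{prop:stretch}. It shows that a separable state with a small admixture of $\rho_a^{\otimes m}$ can be prepared exactly from far fewer than $m$ copies of $\rho_a$.

Formula \eqref{eq:jensen} has been extended to statistical experiments in \cite{MPST,FFHT}. For mixed entangled states, the closest earlier work concerns the zero-error entanglement cost, which is the case of a maximally entangled source. Terhal and Horodecki \cite{TH} proved the converse part of \eqref{eq:main} for $a=d$, and found that one Bell pair gives two copies of $\rho_{\sqrt2}$. Yue and Chitambar \cite{YC} computed the cost of dephased Bell states at a sequence of parameter values, and Sen and Lami \cite{SL} that of flower states. The zero-error cost of all two-qubit states was recently obtained in \cite{Steering}. In particular, the LOCC rate in the case $a=d=2$ of \eqref{eq:main} is known. That work also uses the idea of combining highly entangled terms of a tensor power with weakly entangled ones, which appears in our Proposition \ref{prop:achieve}. The exact cost under PPT operations was studied in \cite{APE}.

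These protocols all consume perfect entanglement, and the new step here is to do without it. We know of no earlier nontrivial evaluation of the exact LOCC rate for a source of full rank. Conversion with vanishing error is a different problem; see \cite{Fang,Dong} for the cost of isotropic and two-qubit states and \cite{HSS} for rates between mixed states.

\section{Hiding entanglement in separable noise}

All spaces are finite-dimensional and logarithms are to base $2$. By LOSR we mean mixtures of product channels, that is, local operations with shared randomness. A channel is non-entangling if it maps separable states to separable states. Every LOSR channel is LOCC, and every LOCC channel is non-entangling.

\begin{definition}
Let $\Phi$ be the projection onto $d^{-1/2}\sum_i|ii\rangle\in\C^d\otimes\C^d$, where $d\ge2$. For an operator $X$ on this space, put
\begin{equation}
\kappa(X)=d\tr(\Phi X)=\sum_{i,k}\langle ii|X|kk\rangle .
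\end{equation}
The isotropic state with parameter $x\in[0,d]$ is
\begin{equation}
\rho_x=\rho_x^{(d)}=\frac xd\,\Phi+\Big(1-\frac xd\Big)\frac{I-\Phi}{d^2-1}.
\end{equation}
\end{definition}

The functional $\kappa$ is positive, linear and multiplicative under tensor products. It is unchanged when $\C^d$ is embedded in a larger space, and $\kappa(\rho_x)=x$. We use three standard facts \cite{HH}:
\begin{itemize}
\item $\kappa(\omega)\le1$ for every separable state $\omega$;
\item $\rho_x$ is separable for $x\le1$;
\item twirling, which applies $U\otimes\bar U$ for a shared Haar random unitary $U$, maps any state $\tau$ to $\rho_{\kappa(\tau)}$.
\end{itemize}

Fix $d$ and $a\in(1,d]$, and call a copy of $\C^d\otimes\C^d$ a pair. We write
\begin{equation}
A=\rho_a,\qquad S=\rho_1,\qquad B=a\rho_{1/a},\qquad N=I/d,\qquad \lambda=\frac{a-1}{d-1}\in(0,1].
\end{equation}
The operators $S$, $B$ and $N$ are separable, and $B$ and $N$ are not normalized. An element of the span of $I$ and $\Phi$ is determined by its values of $(\tr,\kappa)$. For $A,S,B,N,\Phi$ these are $(1,a)$, $(1,1)$, $(a,1)$, $(d,1)$ and $(1,d)$, respectively. Therefore
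\begin{align}
A&=\lambda\Phi+(1-\lambda)S, & B&=\lambda N+(1-\lambda)S,\label{eq:expand}\\
A+B&=(1+a)S, & A+\lambda N&=(a+\lambda)S.\label{eq:unravel}
\end{align}
With $\Gamma$ denoting the partial transpose on Bob's side, $B$ is the operator $|A^\Gamma|^\Gamma$ that occurs in \cite{APE}.

\begin{definition}
For permutation invariant operators $X$ on $k$ pairs and $Y$ on $l$ pairs, let $X\cdot Y$ be the average of $X\otimes Y$ over all permutations of the $k+l$ pairs.

For an integer $j\ge0$, let $\cC_j$ be the set of operators $t\tau$, where $t\ge0$ and $\tau$ is a permutation invariant state, on any number of pairs, that can be obtained exactly from $A^{\otimes j}$ by LOSR. Nonnegative scalars count as such operators on zero pairs.
\end{definition}

The product $\cdot$ is bilinear, associative and commutative, so the binomial theorem applies to it. In this section and the next, powers of operators refer to this product. Thus $X^k=X^{\otimes k}$ when $X$ acts on one pair.

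The following rules are immediate and will be used without comment.
\begin{itemize}
\item $\cC_j\subset\cC_{j+1}$, $A\in\cC_1$, and $S,B,N\in\cC_0$.
\item If $X\in\cC_j$ and $Y\in\cC_k$, then $X\cdot Y\in\cC_{j+k}$.
\item A nonnegative linear combination of elements of $\cC_j$ on the same number of pairs lies in $\cC_j$, because shared randomness can select which protocol to run.
\end{itemize}

Our first lemma spreads $h$ copies of the source over $v\ge h$ pairs, at the price of a large amount of white noise.

\begin{lemma}\label{lem:hide}
For integers $0\le h\le v$ we have $\Phi^v+a^{-h}N^v\in\cC_h$. Moreover, $A^\ell+B^\ell\in\cC_0$ for every $\ell\ge0$.
\end{lemma}
\begin{proof}
The case $v=0$ is trivial. For $v\ge1$, regard the $v$ pairs as a single pair of local dimension $D=d^v$, and put $t=a^h\ge1$. After normalization, $t\Phi^v+N^v$ is the isotropic state of dimension $D$ with parameter
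\begin{equation}
\frac{tD+1}{t+D}\le t .
\end{equation}
Twirling $A^{\otimes h}\otimes S^{\otimes(v-h)}$ in dimension $D$ gives $\rho^{(D)}_t$. Mixing this with the separable state $\rho_0^{(D)}$ gives every smaller parameter, which proves the first claim.

By \eqref{eq:expand},
\begin{equation}
A^\ell+B^\ell=\sum_{v=0}^{\ell}\binom{\ell}{v}\lambda^v(1-\lambda)^{\ell-v}\,(\Phi^v+N^v)\cdot S^{\ell-v}.
\end{equation}
The second claim is thus a consequence of the first with $h=0$.
\end{proof}

In an exact protocol this noise has to be part of the desired output. We shall find it inside $S^m$, using \eqref{eq:unravel}. The next lemma says that what remains of $S^m$ can still be prepared.

\begin{lemma}\label{lem:remove}
\begin{enumerate}
\item[(i)] If $m$ is even and $0\le u\le m/2$, then
\begin{equation}
(1+a)^mS^m-\binom mu A^u\cdot B^{m-u}\in\cC_{m/2}.
\end{equation}
\item[(ii)] For all $u,v\ge0$,
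\begin{equation}
(a+\lambda)^{u+v}S^{u+v}-\binom{u+v}{u}\lambda^v A^u\cdot N^v\in\cC_{u+v}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Write $m=2k$ and $E_i=A^i\cdot B^{m-i}$, so that $(1+a)^mS^m=\sum_i\binom miE_i$. We have $E_k\in\cC_k$. For $i\le k\le i'\le m$, Lemma \ref{lem:hide} gives
\begin{equation}
E_i+E_{i'}=A^i\cdot B^{m-i'}\cdot\big(B^{i'-i}+A^{i'-i}\big)\in\cC_k .
\end{equation}
If $u=k$, the operator in (i) is $\sum_{i<k}\binom mi(E_i+E_{m-i})$. If $u<k$, it is
\begin{equation}
\sum_{i<k,\ i\ne u}\binom mi(E_i+E_{m-i})+\binom mu(E_k+E_{m-u})+\bigg[\binom mk-\binom mu\bigg]E_k .
\end{equation}
All coefficients are nonnegative, so (i) holds.

The operator in (ii) is the binomial expansion of $(A+\lambda N)^{u+v}$ with one term omitted, and every term of this expansion lies in $\cC_{u+v}$.
\end{proof}

\begin{proposition}\label{prop:stretch}
Let $m\ge2$ be even and let $j\ge m/2$ be an integer. Then $A^m+tS^m\in\cC_j$ whenever
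\begin{equation}\label{eq:stretch}
t\ge(m+1)\bigg[a^{m-j}+\Big(\frac{2a}{1+a}\Big)^m\bigg].
\end{equation}
\end{proposition}
\begin{proof}
The numbers $w_i=\binom mi a^{m-i}(1+a)^{-m}$, $0\le i\le m$, sum to $1$, and $w_i\ge w_{m-i}$ for $i\le m/2$. Hence there is $u\le m/2$ with $w_u\ge1/(m+1)$. Put $\ell=m-u$ and $h=j-u\ge0$. For $0\le v\le\ell$ define
\begin{equation}
c_v=\binom{\ell}{v}\lambda^v(1-\lambda)^{\ell-v},\qquad
X_v=A^u\cdot\Phi^v\cdot S^{\ell-v},\qquad
Y_v=A^u\cdot N^v\cdot S^{\ell-v}.
\end{equation}
All sums over $v$ below are restricted to this range. By \eqref{eq:expand},
\begin{equation}
\sum_vc_vX_v=A^m,\qquad \sum_vc_vY_v=A^u\cdot B^\ell .
\end{equation}
Lemma \ref{lem:hide} shows that $X_v+a^{-\min(v,h)}Y_v\in\cC_j$. Also $Y_v\in\cC_u\subset\cC_j$. Summing the former operators with weights $c_v$ and adding $a^{-h}\sum_{v<h}c_vY_v$, we obtain
\begin{equation}\label{eq:withnoise}
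A^m+a^{-h}A^u\cdot B^\ell+\sum_{v<h}c_va^{-v}Y_v\in\cC_j .
\end{equation}

We now complete each of the unwanted terms to a multiple of $S^m$. Since $(1+a)^m/\binom mu=a^\ell/w_u$ and $j\ge m/2$, Lemma \ref{lem:remove}(i) gives
\begin{equation}\label{eq:complete1}
\frac{a^\ell}{w_u}S^m-A^u\cdot B^\ell\in\cC_j .
\end{equation}
For $v<h$ we have $u+v<j$. Lemma \ref{lem:remove}(ii), multiplied by $S^{\ell-v}$, then gives
\begin{equation}\label{eq:complete2}
t_vS^m-Y_v\in\cC_j,\qquad\text{where } t_v=\frac{(a+\lambda)^{u+v}}{\binom{u+v}{u}\lambda^v}.
\end{equation}
Add $a^{-h}$ times \eqref{eq:complete1} to \eqref{eq:withnoise}, and for each $v<h$ add $c_va^{-v}$ times \eqref{eq:complete2}. As $\ell-h=m-j$, the result is
\begin{equation}
A^m+t^*S^m\in\cC_j,\qquad\text{where } t^*=\frac{a^{m-j}}{w_u}+\sum_{v<h}c_va^{-v}t_v .
\end{equation}
The identity $\binom mu\binom{\ell}{v}=\binom{m}{u+v}\binom{u+v}{u}$ yields
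\begin{equation}
\begin{split}
\sum_{v<h}c_va^{-v}t_v
&=\frac{a^u}{\binom mu}\sum_{v<h}\binom{m}{u+v}\Big(1+\frac\lambda a\Big)^{u+v}(1-\lambda)^{m-u-v}\\
&\le\frac{a^u}{\binom mu}\Big(2-\lambda+\frac\lambda a\Big)^m
\le\frac{2^ma^u}{\binom mu}
=\frac1{w_u}\Big(\frac{2a}{1+a}\Big)^m .
\end{split}
\end{equation}
Thus $t^*\le t$ by \eqref{eq:stretch}, and adding $(t-t^*)S^m$ finishes the proof.
\end{proof}

\section{Matching bounds on the number of copies}

For $1<b<a$ we can write $\rho_b=\delta S+(1-\delta)A$, where $b=\delta+(1-\delta)a$. Then
\begin{equation}\label{eq:binom}
\rho_b^{\otimes n}=\sum_{i=0}^n\pi_i\,S^i\cdot A^{n-i},\qquad \pi_i=\binom ni\delta^i(1-\delta)^{n-i}.
\end{equation}
The terms with small $i$ are rare but expensive, and an exact protocol may not drop them. We pair each of them with a cheap term and apply Proposition \ref{prop:stretch} to the two together.

To choose the pairing, put $\delta^*=\delta/b$ and consider the tilted weights
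\begin{equation}\label{eq:tilt}
\pi_i^*=\frac{a^{n-i}}{b^n}\,\pi_i=\binom ni(\delta^*)^i(1-\delta^*)^{n-i}.
\end{equation}
The pairing will be the reflection about the midpoint of the means of $\pi$ and $\pi^*$. The two parts of the next lemma correspond to the two terms in \eqref{eq:stretch}.

\begin{lemma}\label{lem:reflect}
Let $0<\delta\le1/2$, $s=\delta+\delta^*$ and $c=\lfloor ns/2\rfloor$. There are constants $C>0$ and $\gamma\in(0,1)$, depending only on $a$ and $\delta$, such that for all sufficiently large $n$ and all $0\le i\le c$,
\begin{align}
\pi_i^*&\le n^C\,\pi_{2c-i},\label{eq:ref1}\\
\pi_i&\le\Big(\gamma\,\frac{1+a}{2a}\Big)^{2(c-i)}\pi_{2c-i}.\label{eq:ref2}
\end{align}
\end{lemma}
\begin{proof}
Note that $0<\delta^*<\delta$, so $s<1$ and $2c\le n$. Let $D(x\|y)$ be the relative entropy of $(x,1-x)$ with respect to $(y,1-y)$, and let
\begin{equation}
g(x)=D(x\|\delta^*)-D(s-x\|\delta),\qquad 0\le x\le s/2 .
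\end{equation}
With $y=s-x$, the second derivative of $g$ is a positive multiple of $\frac1{x(1-x)}-\frac1{y(1-y)}$. This is nonnegative, because $y(1-y)-x(1-x)=(y-x)(1-s)\ge0$. Since $g(\delta^*)=g'(\delta^*)=0$, it follows that $g\ge0$.

The standard bounds on the probability of a type class now give
\begin{equation}
\pi_i^*\le2^{-nD(i/n\|\delta^*)}\le2^{-nD(s-i/n\|\delta)},\qquad
\pi_{2c-i}\ge\frac{2^{-nD((2c-i)/n\|\delta)}}{n+1}.
\end{equation}
The arguments $s-i/n$ and $(2c-i)/n$ differ by less than $2/n$. On subintervals of $[0,1]$ of this length, $D(\cdot\|\delta)$ varies by $O(\log n/n)$ uniformly, being an affine function minus the binary entropy. This proves \eqref{eq:ref1}.

For \eqref{eq:ref2}, put $\phi(x)=x/(1-x)$. Then
\begin{equation}
\frac{\pi_i}{\pi_{2c-i}}=\phi(\delta)^{-2(c-i)}\prod_{k=i+1}^{2c-i}\frac{k}{n+1-k}.
\end{equation}
Group the factors into pairs $k,k'$ with $k+k'=2c+1$. Such a pair contributes
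\begin{equation}
\frac{kk'}{kk'+(n+1)(n-2c)}\le\Big(\frac{c+1/2}{n-c+1/2}\Big)^2,
\end{equation}
because $kk'\le(c+1/2)^2$. The fraction on the right tends to $\phi(s/2)$ as $n\to\infty$. Finally, $\phi$ is strictly convex and $\phi(\delta^*)=\phi(\delta)/a$, so
\begin{equation}
\frac{\phi(s/2)}{\phi(\delta)}<\frac{\phi(\delta)+\phi(\delta^*)}{2\phi(\delta)}=\frac{1+a}{2a}.
\end{equation}
Hence \eqref{eq:ref2} holds for some $\gamma<1$ and all large $n$.
\end{proof}

\begin{proposition}\label{prop:achieve}
Let $1<b\le a\le d$. Then $\rho_a^{\otimes j}$ can be converted exactly into $\rho_b^{\otimes n}$ by LOSR for some
\begin{equation}\label{eq:count}
j\le n\,\frac{\log b}{\log a}+O(\log n),
\end{equation}
where the implied constant depends only on $a$ and $b$.
\end{proposition}
\begin{proof}
The case $b=a$ is trivial. Suppose first that $(a+1)/2\le b<a$, which means that $0<\delta\le1/2$. Let $n$ be large and take $c,C,\gamma$ from Lemma \ref{lem:reflect}. Fix a positive integer $m_0$ such that $2(m+1)\gamma^m\le1$ for all $m\ge m_0$. Let $j$ be the least integer with
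\begin{equation}\label{eq:j}
a^{j-m_0}\ge2(n+1)n^Cb^n .
\end{equation}
This $j$ satisfies \eqref{eq:count}. We show that the sum \eqref{eq:binom} lies in $\cC_j$.

For $i=c$, equations \eqref{eq:tilt} and \eqref{eq:ref1} give $a^{n-c}\le n^Cb^n$. Hence
\begin{equation}\label{eq:jc}
j\ge n-c+m_0 ,
\end{equation}
so every term of \eqref{eq:binom} with $i\ge c-m_0$ lies in $\cC_j$.

Now let $i<c-m_0$, and pair this index with $i'=2c-i$. The indices $i'$ are distinct and lie in $(c,n]$. Put
\begin{equation}
m=i'-i=2(c-i),\qquad j'=j-(n-i'),\qquad t=\pi_{i'}/\pi_i .
\end{equation}
The two terms of \eqref{eq:binom} add up to
\begin{equation}\label{eq:pair}
\pi_i\,S^i\cdot A^{n-i'}\cdot\big(A^m+tS^m\big).
\end{equation}
Here $m$ is even, $m_0\le m\le n$, and $j'\ge i'-c=m/2$ by \eqref{eq:jc}. From \eqref{eq:tilt}, \eqref{eq:ref1} and \eqref{eq:j} we get
\begin{equation}
t\ge\frac{a^{n-i}}{n^Cb^n}\ge2(m+1)a^{n-i-j}=2(m+1)a^{m-j'}.
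\end{equation}
From \eqref{eq:ref2} and the choice of $m_0$ we get
\begin{equation}
t\ge2(m+1)\Big(\frac{2a}{1+a}\Big)^m .
\end{equation}
The average of these two bounds is \eqref{eq:stretch} with $j'$ in place of $j$. So $A^m+tS^m\in\cC_{j'}$, and \eqref{eq:pair} lies in $\cC_j$. Summing over the pairs and the unpaired terms, we conclude that $\rho_b^{\otimes n}\in\cC_j$.

For general $b\in(1,a)$, choose a finite chain $a=a_0>a_1>\dots>a_k=b$ with $a_{l+1}\ge(a_l+1)/2$, and compose the $k$ conversions. The factors $\log a_{l+1}/\log a_l$ multiply to $\log b/\log a$, and the error terms add up to $O(\log n)$.
\end{proof}

The converse is the usual monotonicity argument for the global robustness of entanglement \cite{HN,Datta}.

\begin{definition}
For a bipartite state $\sigma$, let $K(\sigma)$ be the least $K$ such that $\sigma\le K\omega$ for some separable state $\omega$. The number $\log K(\sigma)$ is the max-relative entropy of entanglement of $\sigma$.
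\end{definition}

\begin{proposition}\label{prop:converse}
If a non-entangling channel maps $\sigma^{\otimes j}$ to a state $\tau$ on $\C^D\otimes\C^D$, then $\kappa(\tau)\le K(\sigma)^j$. In particular, $b^n\le K(\sigma)^j$ if $\tau=\rho_b^{\otimes n}$. Moreover, $K(\rho_a)=a$ for $1\le a\le d$.
\end{proposition}
\begin{proof}
Let $\Lambda$ be the channel and let $\sigma\le K(\sigma)\omega$ with $\omega$ separable. Then $\tau\le K(\sigma)^j\Lambda(\omega^{\otimes j})$, and $\kappa$ is at most $1$ on the separable state $\Lambda(\omega^{\otimes j})$. This proves the first two claims.

Taking $\Lambda$ to be the identity gives $K(\rho_a)\ge a$. The reverse inequality follows from $a\rho_1-\rho_a=(a-1)\rho_0\ge0$.
\end{proof}

\begin{definition}
Write $\sigma\to\rho$ if some LOCC channel maps $\sigma$ exactly to $\rho$. The exact conversion rate is
\begin{equation}
R(\sigma,\rho)=\sup\big\{r\ge0\ \big|\ \sigma^{\otimes n}\to\rho^{\otimes\lfloor nr\rfloor}\text{ for all large }n\big\}.
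\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $1<b\le a\le d$. The least $j$ such that $\rho_a^{\otimes j}\to\rho_b^{\otimes n}$ satisfies
\begin{equation}\label{eq:twosided}
n\,\frac{\log b}{\log a}\le j\le n\,\frac{\log b}{\log a}+O(\log n).
\end{equation}
In particular,
\begin{equation}
R(\rho_a,\rho_b)=\frac{\log a}{\log b}.
\end{equation}
Both statements remain true if LOCC is replaced by any class of non-entangling channels that contains LOSR.
\end{theorem}
\begin{proof}
The lower bound in \eqref{eq:twosided} is Proposition \ref{prop:converse}, and the upper bound is Proposition \ref{prop:achieve}. The number of copies needed for $\rho_b^{\otimes\lfloor nr\rfloor}$ is therefore $nr\log b/\log a+o(n)$. For large $n$ this is below $n$ if $r<\log a/\log b$, and above $n$ if $r>\log a/\log b$.
\end{proof}

\begin{remark}
Exactness has a strict price. If a vanishing error is allowed, one may drop the atypical terms of \eqref{eq:binom} and reach the rate $(a-1)/(b-1)$, which exceeds $\log a/\log b$ for $b<a$.

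The hypothesis $b\le a$ cannot be omitted. If $a<d$, then $\rho_a^{\otimes j}$ has full rank, so a channel that maps it to $\Phi$ maps every state to $\Phi$. Hence $R(\rho_a,\rho_d)=0$. The rate for $1<a<b<d$ is left open.
\end{remark}

\begin{remark}
Let $\mathcal N_x$ be the depolarizing channel with Choi state $\rho_x$. One use of $\mathcal N_x$ distributes $\rho_x$, and teleportation through $\rho_x$ implements $\mathcal N_x$ \cite{HHH}. So for $1<b\le a\le d$, the bounds \eqref{eq:twosided} also hold for the least number of uses of $\mathcal N_a$ that simulate $\mathcal N_b^{\otimes n}$ exactly with free classical communication. This includes protocols that use $\mathcal N_a$ adaptively.
\end{remark}

\section{Rates for other sources}\label{sec:other}

From here on, products and powers of operators have their ordinary meaning. A state is maximally correlated if it has the form $\sum_{i,k}M_{ik}|ii\rangle\langle kk|$ in suitable local orthonormal bases. This includes the pure state $\psi_P$ with vector $\sum_i\sqrt{P(i)}\,|ii\rangle$.

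We need a known single-copy statement. The two-qubit case is due to Verstraete and Verschelde \cite{VV}, and the maximally correlated case appears in the language of coherence in \cite{Bu}. We include short proofs.

\begin{lemma}\label{lem:single}
Let $\sigma$ be an entangled state on $\C^{d_0}\otimes\C^{d_0}$ which is isotropic, maximally correlated, or a state of two qubits. Then $\sigma\to\rho^{(d)}_{K(\sigma)}$ for every $d\ge d_0$. For a pure state, $\log K(\psi_P)=H_{1/2}(P)$.
\end{lemma}
\begin{proof}
It suffices to reach a state $\tau$ on $\C^{d_0}\otimes\C^{d_0}$ with $\kappa(\tau)\ge K(\sigma)$. Equality then holds by Proposition \ref{prop:converse}, and we can embed $\tau$ in dimension $d$ and twirl. If $\sigma$ is isotropic, take $\tau=\sigma$.

Let $\sigma$ be maximally correlated with matrix $M$. Diagonal matrices correspond to separable operators, so semidefinite duality gives
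\begin{equation}
K(\sigma)\le\min\{\tr\Delta\mid\Delta\ge M,\ \Delta\text{ diagonal}\}=\max\{\tr WM\mid W\ge0,\ W_{ii}=1\text{ for all }i\}.
\end{equation}
For an optimal $W$, Alice applies the channel $|i\rangle\langle k|\mapsto W_{ki}|i\rangle\langle k|$. The result has $\kappa=\tr WM\ge K(\sigma)$. Since $|W_{ik}|\le1$, the maximum for $\psi_P$ is $(\sum_i\sqrt{P(i)})^2=2^{H_{1/2}(P)}$.

Finally let $d_0=2$. Separability is then equivalent to positivity of the partial transpose, so duality provides $Z\ge0$ with $Z^\Gamma\le I$ and
\begin{equation}
K(\sigma)=1-\tr Z\sigma^\Gamma .
\end{equation}
Every two-dimensional subspace of $\C^2\otimes\C^2$ contains a nonzero product vector, and $\sigma^\Gamma$ has nonnegative expectation on product vectors. Hence $\sigma^\Gamma$ has at most one negative eigenvalue, and so does $Z^{1/2}\sigma^\Gamma Z^{1/2}$. Let $e$ be a unit eigenvector for the least eigenvalue of the latter operator, and put $z=Z^{1/2}e$. Then
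\begin{equation}
\langle z|\sigma^\Gamma|z\rangle\le\tr Z\sigma^\Gamma,\qquad |z\rangle\langle z|\le Z .
\end{equation}
As $Z^\Gamma\le I$, the overlap of $z$ with any unit product vector has modulus at most $1$. So $z=(V^\dagger\otimes I)(|01\rangle-|10\rangle)$ for a contraction $V$, and
\begin{equation}
|z\rangle\langle z|^\Gamma=(V^\dagger\otimes I)(I-2\Phi)(V\otimes I).
\end{equation}
Alice applies the filter $V$, and if it fails the parties prepare $|00\rangle$. With $\sigma'=(V\otimes I)\sigma(V^\dagger\otimes I)$, the resulting state satisfies
\[
\kappa(\tau)=2\tr\Phi\sigma'+1-\tr\sigma'=1-\langle z|\sigma^\Gamma|z\rangle\ge K(\sigma).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sources}
Let $d\ge2$ and $1<b\le d$. Let $\sigma$ be an arbitrary two-qubit state, or an isotropic or maximally correlated state of local dimension at most $d$. Then $R(\sigma,\rho_b^{(d)})\ge1$ if and only if $b\le K(\sigma)$, and in this case
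\begin{equation}
R(\sigma,\rho_b^{(d)})=\frac{\log K(\sigma)}{\log b}.
\end{equation}
In particular, $R(\psi_P,\rho_b^{(d)})=H_{1/2}(P)/\log b$ whenever $\psi_P$ has Schmidt rank at most $d$ and $H_{1/2}(P)\ge\log b$.
\end{theorem}
\begin{proof}
Proposition \ref{prop:converse} gives $R(\sigma,\rho_b)\le\log K(\sigma)/\log b$, which is less than $1$ if $b>K(\sigma)$. If $b\le K(\sigma)$, apply Lemma \ref{lem:single} to each copy of $\sigma$, and then Theorem \ref{thm:main} with $a=K(\sigma)$.
\end{proof}

For a general source there is a regularized formula in the limit of large target dimension. Let $T(\sigma)$ be the supremum of $\kappa(\tau)$ over all $\tau$, of any dimension, with $\sigma\to\tau$. This quantity is supermultiplicative, and $1\le T(\sigma^{\otimes k})\le K(\sigma)^k$. By Fekete's lemma,
\begin{equation}
T^\infty(\sigma)=\lim_{k\to\infty}T(\sigma^{\otimes k})^{1/k}=\sup_kT(\sigma^{\otimes k})^{1/k}
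\end{equation}
exists and is finite.

\begin{proposition}
For every bipartite state $\sigma$ and every fixed $b>1$,
\begin{equation}
\lim_{d\to\infty}R(\sigma,\rho_b^{(d)})=\frac{\log T^\infty(\sigma)}{\log b}.
\end{equation}
\end{proposition}
\begin{proof}
If $\sigma^{\otimes j}\to\rho_b^{\otimes n}$, then $b^n\le T(\sigma^{\otimes j})\le T^\infty(\sigma)^j$. This gives the upper bound for every $d\ge b$, and settles the case $T^\infty(\sigma)=1$.

Otherwise let $1<t<T^\infty(\sigma)$, and choose $k$ with $T(\sigma^{\otimes k})>t^k\ge b$. By embedding and twirling, there is $a\ge t^k$ such that $\sigma^{\otimes k}\to\rho_a^{(d)}$ for all large $d$. For these $d$, Theorem \ref{thm:main} gives $R(\sigma,\rho_b^{(d)})\ge\log t/\log b$. Now let $t$ increase to $T^\infty(\sigma)$.
\end{proof}

We end by returning to \eqref{eq:jensen}. For a pure two-qubit source and a two-qubit target, it covers the range that Theorem \ref{thm:sources} leaves out.

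\begin{theorem}\label{thm:pure}
Let $P=(1-p,p)$ with $0<p\le1/2$, and let $1<b\le2$. Define $Q=(1-q,q)$, with $0<q\le1/2$, by $(\sqrt{1-q}+\sqrt q)^2=b$. Then
\begin{equation}\label{eq:pure}
R(\psi_P,\rho_b^{(2)})=\min_{\alpha\in\{1/2,\,\infty\}}\frac{H_\alpha(P)}{H_\alpha(Q)}.
\end{equation}
\end{theorem}
\begin{proof}
Since $H_{1/2}(Q)=\log b$, the upper bound with $\alpha=1/2$ follows from Proposition \ref{prop:converse} and Lemma \ref{lem:single}.

For the upper bound with $\alpha=\infty$, suppose that $\psi_P^{\otimes j}\to\rho_b^{\otimes n}$. The same channel maps $|00\rangle\langle00|^{\otimes j}$ to a separable state $\omega$. For $y\ge1$ let $Y=I+(y-1)\Phi$. The eigenvalues of $Y^\Gamma$ are $(1+y)/2$ and $(3-y)/2$, so its norm is $(1+y)/2$. As $\omega^\Gamma$ is a state, $\tr\omega Y^{\otimes n}\le((1+y)/2)^n$.

Put $f=b/2$. Monotonicity of the fidelity and the Cauchy--Schwarz inequality give
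\begin{equation}
(1-p)^j\le\Big\|\sqrt{\rho_b^{\otimes n}}\sqrt\omega\Big\|_1^2
\le\big(\tr\rho_bY^{-1}\big)^n\tr\omega Y^{\otimes n}
\le\bigg[\Big(\frac fy+1-f\Big)\frac{1+y}2\bigg]^n .
\end{equation}
The infimum of the last bracket over $y\ge1$ is $\frac12+\sqrt{f(1-f)}=1-q$. Hence $jH_\infty(P)\ge nH_\infty(Q)$, as required.

It remains to attain one of the two upper bounds. If $p\ge q$, Theorem \ref{thm:sources} attains the bound with $\alpha=1/2$. Suppose that $p<q$. Twirling maps $\psi_Q$ to $\rho_b$, so by \eqref{eq:jensen} it suffices to show that
\begin{equation}\label{eq:mono}
\frac{H_\alpha(P)}{H_\infty(P)}\ge\frac{H_\alpha(Q)}{H_\infty(Q)}\qquad\text{for all }\alpha\in[0,\infty].
\end{equation}
By continuity we may take $\alpha\in(0,\infty)\setminus\{1\}$. With $x=\ln\frac p{1-p}\le0$ and $L(x)=\ln(1+e^x)$,
\begin{equation}\label{eq:ratio}
\frac{H_\alpha(P)}{H_\infty(P)}=\frac1{1-\alpha}\Big(\frac{L(\alpha x)}{L(x)}-\alpha\Big).
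\end{equation}
The function $G=\ln L$ is increasing. It is also concave, because $LL''\le(L')^2$ is equivalent to $\ln(1+e^x)\le e^x$. The logarithmic derivative of $L(\alpha x)/L(x)$ is $\alpha G'(\alpha x)-G'(x)$. For $x\le0$ it is therefore nonpositive when $\alpha<1$ and nonnegative when $\alpha>1$. In both cases \eqref{eq:ratio} is nonincreasing in $x$, and hence in $p$. This proves \eqref{eq:mono}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Jensen}
A.~K. Jensen, ``Asymptotic majorization of finite probability distributions,'' arXiv:1808.05157, 2018.

\bibitem{Nielsen}
M.~A. Nielsen, ``Conditions for a class of entanglement transformations,'' {\em Phys. Rev. Lett.}, vol.~83, pp.~436--439, 1999.

\bibitem{MPST}
X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz, ``From Blackwell dominance in large samples to R\'enyi divergences and back again,'' {\em Econometrica}, vol.~89, pp.~475--506, 2021.

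\bibitem{FFHT}
M.~U. Farooq, T.~Fritz, E.~Haapasalo, and M.~Tomamichel, ``Matrix majorization in large samples,'' arXiv:2301.07353, 2023.

\bibitem{TH}
B.~M. Terhal and P.~Horodecki, ``Schmidt number for density matrices,'' {\em Phys. Rev. A}, vol.~61, 040301, 2000.

\bibitem{YC}
Q.~Yue and E.~Chitambar, ``The zero-error entanglement cost is highly non-additive,'' arXiv:1808.10516, 2018.

\bibitem{SL}
S.~Sen and L.~Lami, ``Entanglement of flower states,'' arXiv:2608.02587, 2026.

\bibitem{Steering}
``Local filtering makes quantum steering one-way for any given number of pairs,'' preprint, arXiv:2612.48849.

\bibitem{APE}
K.~Audenaert, M.~B. Plenio, and J.~Eisert, ``Entanglement cost under positive-partial-transpose-preserving operations,'' {\em Phys. Rev. Lett.}, vol.~90, 027901, 2003.

\bibitem{Fang}
K.~Fang, ``Entanglement cost of quantum depolarization,'' arXiv:2610.00187, 2026.

\bibitem{Dong}
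D.-D. Dong, X.-K. Song, L.~Ye, G.~Adesso, and D.~Wang, ``Entanglement cost of an arbitrary state of two qubits,'' arXiv:2611.40180, 2026.

\bibitem{HSS}
M.~Horodecki, A.~Sen(De), and U.~Sen, ``Rates of asymptotic entanglement transformations for bipartite mixed states: Maximally entangled states are not special,'' {\em Phys. Rev. A}, vol.~67, 062314, 2003.

\bibitem{HH}
M.~Horodecki and P.~Horodecki, ``Reduction criterion of separability and limits for a class of distillation protocols,'' {\em Phys. Rev. A}, vol.~59, pp.~4206--4216, 1999.

\bibitem{HN}
A.~W. Harrow and M.~A. Nielsen, ``Robustness of quantum gates in the presence of noise,'' {\em Phys. Rev. A}, vol.~68, 012308, 2003.

\bibitem{Datta}
N.~Datta, ``Min- and max-relative entropies and a new entanglement monotone,'' {\em IEEE Trans. Inf. Theory}, vol.~55, pp.~2816--2826, 2009.

\bibitem{HHH}
M.~Horodecki, P.~Horodecki, and R.~Horodecki, ``General teleportation channel, singlet fraction, and quasidistillation,'' {\em Phys. Rev. A}, vol.~60, pp.~1888--1898, 1999.

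\bibitem{VV}
F.~Verstraete and H.~Verschelde, ``Optimal teleportation with a mixed state of two qubits,'' {\em Phys. Rev. Lett.}, vol.~90, 097901, 2003.

\bibitem{Bu}
K.~Bu, U.~Singh, S.-M. Fei, A.~K. Pati, and J.~Wu, ``Maximum relative entropy of coherence: An operational coherence measure,'' {\em Phys. Rev. Lett.}, vol.~119, 150405, 2017.

\end{thebibliography}
\end{document}
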